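\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\FP}{FP}

\title{Sharp rates for the entropic time discretization of second-order variational mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

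\begin{abstract}
Benamou, Carlier, Di Marino and Nenna proved that their $N$-step entropic discretization of variational mean-field games $\Gamma$-converges. We prove both $\Gamma$-convergence inequalities with an error $O(1/N)$, uniformly in the viscosity, for a class of costs which includes hard congestion and nonconvex interactions. No regularity of the solution is assumed, and the order is optimal. For bounded initial densities, the optimal values converge at this rate for every convex local cost, whatever its growth. For smooth local costs, we identify the first-order term of the error and show that the optimal path measures converge at rate $1/N^2$ in relative entropy.
\end{abstract}

\textbf{Keywords:} Mean-field games, hard congestion, $\Gamma$-convergence, rates of convergence, Schr\"odinger bridges, displacement convexity.

\medskip

\textbf{MS Classification:} 49N80, 49M25, 49Q22, 65K10.

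\section{Introduction}\label{sec-intro}

When the couplings $f$ and $g$ are the derivatives of functionals $F$ and $G$, the mean-field game system of Lasry and Lions \cite{LL}
\[
\left\{\begin{array}{l}
-\partial_t u-\frac{\eps}{2}\Delta u+\frac12|\nabla u|^2=f[\rho_t],\qquad u|_{t=T}=g[\rho_T],\\[2pt]
\partial_t\rho-\frac{\eps}{2}\Delta\rho-\dive(\rho\nabla u)=0,\qquad \rho|_{t=0}=\rho_0,
\end{array}\right.
\]
set in $(0,T)\times\R^d$, formally describes the minimizers of
\begin{equation}\label{mfg}
\frac12\int_0^T\!\!\int_{\R^d}|v_t|^2\dd\rho_t\dd t+\int_0^TF(\rho_t)\dd t+G(\rho_T)
\end{equation}
among the solutions of $\partial_t\rho-\frac\eps2\Delta\rho+\dive(\rho v)=0$ starting from $\rho_0$. Benamou, Carlier, Di Marino and Nenna \cite{BCDN} proposed to charge the cost $F$ only at the times $kT/N$. This gives a multi-marginal entropy minimization problem, which can be solved by Sinkhorn iterations. Their main result \cite[Theorem 4.3]{BCDN} is the $\Gamma$-convergence of this problem to \eqref{mfg}, when $\eps=1$ and each of $F$, $G$ is the sum of a convex local term and a term which is continuous for the Wasserstein distance. The lower bound is obtained by compactness and gives no rate.

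\smallskip

The purpose of this paper is to find the rate. Let $V$ and $V_N$ be the continuous and discrete optimal values. Theorem \ref{main} turns any continuous competitor into a nearby discrete one, and conversely, at an extra cost $O(1/N)$. Hence
\begin{equation}\label{rate}
|V_N-V|\le C/N,
\end{equation}
with $C$ independent of $\eps\in(0,1]$, and this order cannot be improved. The nonlocal terms have to be locally Lipschitz but need not be convex. The local terms are subject to two structural conditions, which always hold under a hard congestion constraint $\rho\le M$. Theorem \ref{general} proves \eqref{rate} without these conditions, hence for all the local costs of \cite[Theorem 4.3]{BCDN}, when $\eps=1$, $\rho_0$ is bounded and the nonlocal terms are Lipschitz for the bounded Lipschitz distance. Finally, if the costs are local and smooth and $\rho_0$ also has finite Fisher information, Theorem \ref{second} shows that the optimal path measures $Q^N$ and $Q$ satisfy
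\[
H(Q|Q^N)+H(Q^N|Q)=O(N^{-2}),
\]
and that $V_N=V-\frac{T}{2N}(F(\rho_0)+F(Q_T))+O(N^{-2})$.

\smallskip

The closest quantitative results we know of concern the case where the whole flow of marginals is prescribed. Yao, Kim and Schiebinger \cite{YKS} obtain the rate $1/N$ in relative entropy for the marginals of a diffusion with regular drift. Tangpi, Wong and Zhang \cite{TWZ} obtain rates up to $1/N^2$ for smooth positive marginals on the torus. In a mean-field game the marginals are unknown, and their regularity is not part of the data. For other schemes, error estimates are available when the system has a classical solution, see for instance Bonnans, Liu and Pfeiffer \cite{BLP}, who also discretize space. We are not aware of an earlier rate for the scheme of \cite{BCDN} with a local coupling or a density constraint.

\smallskip

The main difficulty is to bound $V$ by $V_N$, because the discrete problem does not see $F$ between grid times. We therefore replace each Schr\"odinger bridge by a Wasserstein geodesic convolved with a heat kernel. After a delay of one time step, these pieces fit together and have no more energy than the bridges, and $F$ is controlled along them by displacement convexity \cite{McCann}.

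Several tools are borrowed. Heat flow perturbations of curves are used by Baradat and Monsaingeon \cite{BM} and in \cite{MTV} to study small noise limits. Inequality \eqref{lower} is an Eulerian form of Lehec's proof of Talagrand's inequality \cite{Lehec}. Lemma \ref{lem-geo} adapts an argument of Daneri and Savar\'e \cite{DS}, and the averaging over time shifts in the upper bound comes from \cite{BCDN}. The Hopf--Cole transform, whose discrete version gives our $L^\infty$ bound, was applied to mean-field games in \cite{Gueant,CLLP}. Lemma \ref{lem-convex} is a perturbation of L\'eonard's convexity of the entropy along Schr\"odinger bridges \cite{Leonard}; for first-order games, related convexity properties appear in \cite{GS,LS}.

\smallskip

Section \ref{sec-prel} fixes the assumptions and recalls known facts. Section \ref{sec-disc} presents the discretization and the operations on curves that we need. The quantitative $\Gamma$-convergence is proved in section \ref{sec-gamma}. General convex costs are treated in section \ref{sec-general} and smooth ones in section \ref{sec-second}.

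\section{Preliminaries}\label{sec-prel}

Let $\PP_2(\R^d)$ be the set of probability measures with finite second moment $m_2$, and $\W_2$ the Wasserstein distance. We identify absolutely continuous measures with their densities. We write $H$ for the relative entropy, $\Ent(\rho)=\int\rho\log\rho\ge-\pi m_2(\rho)$ for the entropy and $I(\rho)=4\int|\nabla\sqrt\rho|^2$ for the Fisher information. The total variation norm is $\|\cdot\|_1$, and
\[
\dBL(\mu,\nu):=\sup\Big\{\int\varphi\dd(\mu-\nu):\ |\varphi|\le1,\ \mathrm{Lip}(\varphi)\le1\Big\}
\]
is bounded by both $\W_2(\mu,\nu)$ and $\|\mu-\nu\|_1$.

We fix $\rho_0\in\PP_2(\R^d)$ with $\Ent(\rho_0)<\infty$, and costs $F=F_1+F_2$, $G=G_1+G_2$ of the following form.
\begin{itemize}
\item There are convex functions $L_F,L_G:\R_+\to\R_+$ vanishing at $0$, and a threshold $M\in(0,+\infty]$, such that $F_1(\rho)=\int L_F(\rho)$ if $\rho$ has a density $\rho\le M$, and $G_1(\rho)=\int L_G(\rho)$ if $\rho$ has a density. Otherwise these functionals equal $+\infty$. We assume $F_1(\rho_0)<\infty$.
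\item The functionals $\Phi=F_2,G_2$ are nonnegative and satisfy
\begin{equation}\label{lip}
|\Phi(\mu)-\Phi(\nu)|\le\Lambda\,(1+m_2(\mu)+m_2(\nu))^{1/2}\,\W_2(\mu,\nu).
\end{equation}
\end{itemize}
Throughout, $N\ge2$, $h:=T/N$ and $\eps\in(0,1]$. Constants $C,c>0$ depend only on $d,T,\rho_0,F,G$, and never on $N$ or $\eps$.

Let $P_s$ be the convolution with the centered Gaussian of covariance $s\,\mathrm{Id}$. By convexity, it does not increase $F_1$, $G_1$, $\Ent$, $I$ or $\W_2$. We shall use the classical inequalities (see \cite[Chapter 11]{AGS} and \cite{OV})
\begin{gather}
\W_2(\mu,P_s\mu)\le\min\Big(\sqrt{d\,s},\ \frac s2\sqrt{I(\mu)}\Big),\label{heatdist}\\
\frac{\mathrm d^+}{\mathrm ds}\W_2^2(P_s\mu,\nu)\le\Ent(\nu)-\Ent(P_s\mu)\qquad(s>0),\label{evi}\\
\Ent(\mu)-\Ent(\nu)\le\sqrt{I(\mu)}\,\W_2(\mu,\nu).\label{hwi}
\end{gather}
We also need McCann's theorem, in the form of \cite[Proposition 9.3.9]{AGS}. Let $L:\R_+\to\R\cup\{+\infty\}$ be convex, lower semicontinuous and bounded below by $Kr\log r-Cr$ for some $K>0$, with $L(0)=0$ and $r\mapsto r^dL(r^{-d})$ convex. If $T_0,T_1$ are optimal maps from the same density $\beta$, then $\int L(\rho)$ is convex along $s\mapsto((1-s)T_0+sT_1)_\#\beta$. Such curves include the geodesics, and they preserve the constraint $\rho\le M$.

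A \emph{curve} is a $\W_2$-continuous map $\sigma:[0,S]\to\PP_2(\R^d)$. For $a\ge0$, set
\[
\E_a(\sigma):=\inf_v\Big\{\frac12\int_0^S\!\!\int|v_t|^2\dd\sigma_t\dd t:\ \partial_t\sigma-\frac a2\Delta\sigma+\dive(\sigma v)=0\Big\},
\]
and $\E:=\E_\eps$. Then $\E_0(\sigma)=\frac12\int_0^S|\dot\sigma_t|^2\dd t$, where $|\dot\sigma_t|$ is the metric speed. If $a>0$ and $\Ent(\sigma_0)<\infty$, then $\E_a(\sigma)$ is finite if and only if $\E_0(\sigma)$ and $\int_0^SI(\sigma_t)\dd t$ are, and in this case
\begin{equation}\label{fisher}
\E_a(\sigma)=\E_0(\sigma)+\frac{a^2}{8}\int_0^SI(\sigma_t)\dd t+\frac a2\big(\Ent(\sigma_S)-\Ent(\sigma_0)\big).
\end{equation}
This is \cite[Lemma 4.1]{BCDN} after a rescaling of time; see also \cite{CGP,GLR}.

\section{Time discretization and heat flow}\label{sec-disc}

\subsection{Discretization}

Let $\A$ be the set of curves on $[0,T]$ starting from $\rho_0$. Let $\A^N$ be the set of $\mu^N=(\mu_0^N,\dots,\mu_N^N)\in\PP_2(\R^d)^{N+1}$ with $\mu^N_0=\rho_0$. Denote by $\FP_h(\alpha,\beta)$ the infimum of $\E$ over the curves on $[0,h]$ joining $\alpha$ to $\beta$. The functionals of \cite{BCDN} are $\J:=\E+\CC$ on $\A$ and $\J^N:=\E^N+\CC^N$ on $\A^N$, where
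\begin{gather*}
\CC(\mu):=\int_0^TF(\mu_t)\dd t+G(\mu_T),\\
\E^N(\mu^N):=\sum_{k=1}^{N}\FP_h(\mu^N_{k-1},\mu^N_k),\qquad
\CC^N(\mu^N):=h\sum_{k=1}^{N-1}F(\mu^N_k)+G(\mu^N_N).
\end{gather*}
We set $V:=\inf\J$ and $V_N:=\inf\J^N$. The convergence of $\mu^N$ to $\mu$ used in \cite{BCDN} is measured by
\[
D(\mu^N,\mu):=\max_{1\le k\le N}\ \sup_{(k-1)h<t\le kh}\W_2(\mu_k^N,\mu_t).
\]

Let $R$ be the law of the Brownian motion with initial distribution $\rho_0$, and $R^N$ the joint law of its positions at times $0,h,\dots,T$. Denoting marginals by subscripts, \cite[Corollaries 3.5 and 4.7]{BCDN} state that for $\eps=1$
\begin{equation}\label{entropic}
\begin{split}
\E^N(\mu^N)&=\min\{H(\gamma|R^N):\ \gamma_k=\mu_k^N\text{ for all }k\},\\
\E(\mu)&=\inf\{H(Q|R):\ Q_t=\mu_t\text{ for all }t\}.
\end{split}
\end{equation}

\subsection{Heat flow along curves}

\begin{lem}\label{lem-conv}
Let $\sigma$ be a curve on $[0,S]$, $a\ge0$, and $s:[0,S]\to\R_+$ an affine function with slope $b\ge-a$. Then $\tilde\sigma_t:=P_{s(t)}\sigma_t$ satisfies $\E_{a+b}(\tilde\sigma)\le\E_a(\sigma)$. In particular,
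\begin{equation}\label{lower}
\frac1{2S}\W_2^2(P_{\eps S}\sigma_0,\sigma_S)\le\E(\sigma),
\end{equation}
and for every geodesic $(\gamma_s)_{s\in[0,1]}$,
\begin{equation}\label{upper}
\E\big((P_{\eps t}\gamma_{t/h})_{t\in[0,h]}\big)\le\frac1{2h}\W_2^2(\gamma_0,\gamma_1).
\end{equation}
\end{lem}

\begin{proof}
If $v$ is admissible for $\E_a(\sigma)$ and $j_t:=P_{s(t)}(\sigma_tv_t)$, then $\partial_t\tilde\sigma-\frac{a+b}2\Delta\tilde\sigma+\dive j=0$. Jensen's inequality gives $\int|j_t|^2/\tilde\sigma_t\le\int|v_t|^2\dd\sigma_t$. For \eqref{lower}, take $a=\eps$ and $s(t)=\eps(S-t)$. For \eqref{upper}, take $a=0$ and $s(t)=\eps t$.
\end{proof}

For $b\ge0$, $P_{bt^2}\rho_0$ is the law of $X+t\sqrt b\,Z$, with $X\sim\rho_0$ and $Z$ an independent standard Gaussian. This curve has speed at most $\sqrt{bd}$, so the lemma also gives
\begin{equation}\label{spread}
\E\big((P_{\eps t+bt^2}\rho_0)_{t\in[0,S]}\big)\le bdS/2.
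\end{equation}
For $b=1$ and $S=T$, the final density of this curve is at most $(2\pi T^2)^{-d/2}$. Using it as a competitor, we get $V\le C$ and $V_N\le C$.

\begin{lem}\label{lem-curves}
Let $\sigma$ be a curve on $[0,S]$ with $S\le2T$, $\sigma_0=\rho_0$ and $E:=\E(\sigma)<\infty$. Then:
\begin{itemize}
\item[(i)] $\sup_tm_2(\sigma_t)+\int_0^S(|\dot\sigma_t|^2+\eps^2I(\sigma_t))\dd t\le C(1+E)$.
\item[(ii)] For $\lambda\ge1$, $\E\big((\sigma_{\lambda t})_{t\in[0,S/\lambda]}\big)\le E+C(\lambda-1)(1+E)$.
\end{itemize}
If $S=T$, we have in addition:
\begin{itemize}
\item[(iii)] The $\W_2$-diameters $\delta_k$ of the sets
\[
B_k(\sigma):=\{P_s\sigma_t:\ 0\le s\le3\eps h,\ t\in[0,T],\ |t-kh|\le2h\}
\]
satisfy $\sum_{k=1}^N\delta_k^2\le Ch(1+E)$, hence $\sum_{k=1}^N\delta_k\le C\sqrt{1+E}$.
\item[(iv)] The curve $\sigma^\sharp_t:=P_{\eps t/N}\sigma_t$ satisfies
\[
\E(\sigma^\sharp)+\frac1{2h}\W_2^2(\sigma_T,P_{\eps h}\sigma_T)\le E+Ch(1+E).
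\]
\end{itemize}
\end{lem}

\begin{proof}
The moment bound follows from \eqref{lower} on $[0,t]$. It bounds $\Ent(\sigma_S)$ from below, and \eqref{fisher} gives the rest of (i). The time change in (ii) multiplies the first term of \eqref{fisher} by $\lambda$, divides the second by $\lambda$ and preserves the third. So (ii) follows from (i).

For (iii), let $J_k:=[(k-2)h,(k+2)h]\cap[0,T]$ and choose $r\in J_k$ with $hI(\sigma_r)\le\int_{J_k}I(\sigma_t)\dd t$. By \eqref{heatdist}, every element of $B_k(\sigma)$ satisfies
\[
\W_2(P_s\sigma_t,\sigma_r)\le\W_2(\sigma_t,\sigma_r)+\frac s2\sqrt{I(\sigma_r)}\le C\Big(h\int_{J_k}\big(|\dot\sigma|^2+\eps^2I(\sigma)\big)\Big)^{1/2}.
\]
The intervals $J_k$ have bounded overlap, so we conclude by (i).

For (iv), Lemma \ref{lem-conv} gives $\E_{\eps/N}(\sigma^\sharp)\le\E_0(\sigma)$. By \eqref{fisher} with $a=\eps/N$ and the moment bound,
\[
\E_0(\sigma^\sharp)\le\E_0(\sigma)+\frac{\eps}{2N}\big(\Ent(\rho_0)-\Ent(\sigma^\sharp_T)\big)\le\E_0(\sigma)+Ch(1+E).
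\]
Since $I(\sigma_t^\sharp)\le I(\sigma_t)$ and $\sigma_T^\sharp=P_{\eps h}\sigma_T$, formula \eqref{fisher} with $a=\eps$ yields
\[
\E(\sigma^\sharp)+\frac\eps2\big(\Ent(\sigma_T)-\Ent(P_{\eps h}\sigma_T)\big)\le E+Ch(1+E).
\]
Finally, apply \eqref{fisher} to $(P_{\eps t}\sigma_T)_{t\in[0,h]}$, for which $\E=0$. It shows that the second term on the left is at least $\frac1{2h}\W_2^2(\sigma_T,P_{\eps h}\sigma_T)$.
\end{proof}

\subsection{Geodesic interpolation and projection}

Our two structural conditions are that, for some $K>0$,
\begin{gather}
r\mapsto r^dL_F(r^{-d})-Kd\log r\ \text{ is convex on }\{r>0:\ r^{-d}\le M\},\tag{H1}\label{H1}\\
L_F(r)\le K(r+L_G(r))\ \text{ for all }r\le M,\qquad\text{or}\qquad L_G=0.\tag{H2}\label{H2}
\end{gather}
The first is McCann's condition for $F_1+K\Ent$. The second is used at the last step only, because $\CC^N$ does not contain $F(\mu^N_N)$.

\begin{rem}\label{rem-H}
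Both conditions hold if $L_F$ is $\ell$-Lipschitz on $[0,M)$, hence \emph{always when $M<\infty$}. This is clear for \eqref{H2}. For \eqref{H1}, note that $p_F(s):=sL_F'(s)-L_F(s)$ is nondecreasing and at most $\ell s$. The derivative of $r^dL_F(r^{-d})$ is $-d\,r^{d-1}p_F(r^{-d})$, so its distributional second derivative is at least $-d(d-1)\ell r^{-2}$. Condition \eqref{H1} also holds for every $L_F$ if $d=1$, and for all powers $L_F(r)=r^q$, $q\ge1$.
\end{rem}

The next lemma shows that the contraction due to a heat flow of duration about $h^2$ pays for the lack of displacement convexity of $F_1$.

\begin{lem}\label{lem-geo}
Assume \eqref{H1}, and let $\alpha_k,\beta_k\in\PP_2(\R^d)$, $1\le k\le n$, have finite cost $F_1$. There is $\tau>0$ such that the geodesics $\gamma^k$ from $P_\tau\alpha_k$ to $P_\tau\beta_k$ satisfy
\begin{multline*}
\frac{\tau d}{h}+\sum_{k=1}^n\Big(\frac{\W_2^2(\gamma_0^k,\gamma_1^k)}{2h}+h\int_0^1F_1(\gamma^k_s)\dd s\Big)\\
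\le\sum_{k=1}^n\Big(\frac{\W_2^2(\alpha_k,\beta_k)}{2h}+\frac h2\big(F_1(\alpha_k)+F_1(\beta_k)\big)\Big)+\frac{Kdh}3.
\end{multline*}
\end{lem}

\begin{proof}
The functions $y_k(\tau):=\frac1{2h}\W_2^2(P_\tau\alpha_k,P_\tau\beta_k)$ are nonincreasing. Fix $\tau>0$ at which they are all differentiable, and $s\in(0,1)$. For every $\tau'$,
\[
2h\,y_k(\tau')\le\frac{\W_2^2(P_{\tau'}\alpha_k,\gamma_s^k)}{s}+\frac{\W_2^2(P_{\tau'}\beta_k,\gamma_s^k)}{1-s},
\]
with equality at $\tau'=\tau$. Differentiating from the right and using \eqref{evi}, we get
\[
(1-s)\Ent(\gamma_0^k)+s\Ent(\gamma_1^k)-\Ent(\gamma_s^k)\le-2hs(1-s)\,y_k'(\tau).
\]
Since $F_1+K\Ent$ is convex along $\gamma^k$, it follows that, with $\bar\tau:=Kh^2/3$,
\[
h\int_0^1F_1(\gamma_s^k)\dd s\le\frac h2\big(F_1(\alpha_k)+F_1(\beta_k)\big)-\bar\tau y_k'(\tau).
\]
Set $y:=\sum_ky_k$ and let $\tau$ be an exponential random variable with mean $\bar\tau$. By monotonicity, $y(\tau)\le y(0)+\int_0^\tau y'$. By Fubini's theorem, $\mathbb E\int_0^\tau y'=\bar\tau\,\mathbb E\,y'(\tau)$. Therefore
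\[
\mathbb E\big[y(\tau)-\bar\tau y'(\tau)+\tau d/h\big]\le y(0)+\bar\tau d/h,
\]
and some value of $\tau$ has the required property.
\end{proof}

The projection on $\{\rho\le M\}$ is studied in \cite{DMSV}. We include proofs of the two properties we use.

\begin{lem}\label{lem-proj}
Let $\beta\in\PP_2(\R^d)$ have a bounded density. There is a density $\Pi\beta\le M$ such that $G_1(\Pi\beta)\le G_1(\beta)$ and, for every density $\alpha\le M$ in $\PP_2(\R^d)$,
\begin{equation}\label{obtuse}
\W_2^2(\alpha,\Pi\beta)+\W_2^2(\Pi\beta,\beta)\le\W_2^2(\alpha,\beta).
\end{equation}
\end{lem}

\begin{proof}
If $M=\infty$, take $\Pi\beta=\beta$. Otherwise let $\Pi\beta$ minimize $\W_2(\cdot,\beta)$ on $\{\rho\le M\}$; it exists by narrow compactness. Let $T_0,T_1$ be the optimal maps from $\beta$ to $\Pi\beta$ and to $\alpha$. The measures $((1-s)T_0+sT_1)_\#\beta$ are admissible, so $\|(1-s)T_0+sT_1-\mathrm{id}\|_{L^2(\beta)}$ is minimal on $[0,1]$ at $s=0$. Thus $\langle T_0-\mathrm{id},T_1-T_0\rangle_{L^2(\beta)}\ge0$, which gives \eqref{obtuse}.

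Suppose that $T_0$ moves a positive mass located in $\{\Pi\beta\le M-\delta\}$, for some $\delta>0$. Leaving a fraction $\min(1,\delta/\|\beta\|_\infty)$ of this mass in place would respect the constraint and lower the transport cost. Hence no mass leaves $\{\Pi\beta<M\}$, and $\beta\le\Pi\beta$ a.e.\ on this set. For $\ell\in\partial L_G(M)$, the inequality $L_G(\Pi\beta)-L_G(\beta)\le\ell(\Pi\beta-\beta)$ then holds a.e., both on this set and on $\{\Pi\beta=M\}$. We conclude by integrating it.
\end{proof}

\section{Quantitative $\Gamma$-convergence}\label{sec-gamma}

\subsection{The two inequalities}

\begin{thm}\label{main}
There is a constant $C$, independent of $N\ge2$ and $\eps\in(0,1]$, with the following properties.
\begin{itemize}
\item[(i)] For every $\mu\in\A$ with $J:=\J(\mu)<\infty$, there is $\mu^N\in\A^N$ such that
\[
\J^N(\mu^N)\le J+\frac{C(1+J)}N,\qquad D(\mu^N,\mu)^2\le\frac{C(1+J)}N.
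\]
\item[(ii)] Assume \eqref{H1} and \eqref{H2}. For every $\mu^N\in\A^N$ with $J:=\J^N(\mu^N)<\infty$, there is $\mu\in\A$ such that
\[
\J(\mu)\le J+\frac{C(1+J)}N,\qquad D(\mu^N,\mu)^2\le\frac{C(1+J)}N.
\]
\end{itemize}
\end{thm}

\begin{proof}
In this proof, $O(x)$ denotes a quantity bounded by $C(1+J)x$. All the curves below have energy $O(1)$. By Lemma \ref{lem-curves}(i) and \eqref{lip}, $F_2$ and $G_2$ are then $O(1)$ and $C\sqrt{1+J}$-Lipschitz on the measures involved.

\smallskip

\emph{Proof of (i).} Let $\lambda:=N/(N-1)$, $\sigma_t:=\mu^\sharp_{\lambda t}$ for $t\in[0,T-h]$, and $\omega:=\W_2(\mu_T,P_{\eps h}\mu_T)$. By Lemma \ref{lem-curves}(ii) and (iv),
\[
\E(\sigma)+\frac{\omega^2}{2h}\le\E(\mu)+O(h).
\]
For $a\in(0,h)$, define
\begin{equation}\label{shift}
\sigma^a_t:=\begin{cases}P_{\eps t}\rho_0,&0\le t\le a,\\ P_{\eps a}\sigma_{t-a},&a\le t\le T-h+a,\\ P_{\eps(t-T+h)}\sigma_{T-h},&T-h+a\le t\le T.\end{cases}
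\end{equation}
The first and last pieces have zero energy, so $\E(\sigma^a)\le\E(\sigma)$. The average over $a\in(0,h)$ of $h\sum_{k=1}^{N-1}F_1(\sigma_{kh-a})$ is $\int_0^{T-h}F_1(\sigma_t)\dd t$. We can thus choose $a$ such that $\mu_k^N:=\sigma^a_{kh}$ satisfies
\begin{equation}\label{sample}
\E^N(\mu^N)+h\sum_{k=1}^{N-1}F_1(\mu_k^N)\le\E(\sigma)+\int_0^{T-h}F_1(\sigma_t)\dd t.
\end{equation}
The last integral is at most $\int_0^TF_1(\mu_t)\dd t$. Since $\mu_N^N=P_{2\eps h}\mu_T$, we have $G_1(\mu_N^N)\le G_1(\mu_T)$ and $\W_2(\mu^N_N,\mu_T)\le2\omega$.

For $k<N$ we have $|\lambda(kh-a)-kh|\le2h$. Hence $\mu_k^N\in B_k(\mu)$ for all $k\ge1$, and $\W_2(\mu_k^N,\mu_t)\le\delta_k$ for $t\in[(k-1)h,kh]$. Lemma \ref{lem-curves}(iii) now gives the bound on $D$, and
\[
\J^N(\mu^N)\le J+O(h)-\frac{\omega^2}{2h}+C\sqrt{1+J}\Big(h\sum_k\delta_k+\omega\Big)\le J+O(h)
\]
by Young's inequality.

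\smallskip

\emph{Proof of (ii).} By concatenation, there is $\rho\in\A$ with $\rho_{kh}=\mu^N_k$ and $\E(\rho)\le\E^N(\mu^N)+h$. Set
\[
\nu_k:=\rho^\sharp_{kh},\qquad\alpha_k:=P_{\eps h}\nu_{k-1},\qquad\omega:=\W_2(\mu_N^N,P_{\eps h}\mu_N^N),
\]
and $\beta_k:=\nu_k$ for $k<N$. If the first alternative in \eqref{H2} holds, let $\beta_N:=\Pi\nu_N$ and $n:=N$. In this case
\begin{equation}\label{last}
F_1(\beta_N)\le K(1+G_1(\beta_N))\le K(1+G_1(\mu_N^N))=O(1).
\end{equation}
Otherwise $L_G=0$, and we let $\beta_N:=\alpha_N$ and $n:=N-1$. Since $\alpha_N\le M$, in both cases
\[
\W_2^2(\alpha_N,\beta_N)+\W_2^2(\beta_N,\nu_N)\le\W_2^2(\alpha_N,\nu_N).
\]
Applying \eqref{lower} to $\rho^\sharp$ on each time step, and then Lemma \ref{lem-curves}(iv), we obtain
\begin{equation}\label{split}
\sum_{k=1}^n\frac{\W_2^2(\alpha_k,\beta_k)}{2h}+\frac{\W_2^2(\beta_N,\nu_N)+\omega^2}{2h}\le\E^N(\mu^N)+O(h).
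\end{equation}
Since convolutions do not increase $F_1$, and thanks to \eqref{last} when $n=N$,
\begin{equation}\label{trap}
\frac h2\sum_{k=1}^n\big(F_1(\alpha_k)+F_1(\beta_k)\big)\le h\sum_{k=1}^{N-1}F_1(\mu_k^N)+O(h).
\end{equation}

Take $\tau$ and $\gamma^1,\dots,\gamma^n$ from Lemma \ref{lem-geo}. Define $\sigma$ on $[0,S]$, $S:=(n+1)h$, by
\[
\sigma_t:=P_{\eps t+\tau t^2/h^2}\rho_0,\qquad\sigma_{kh+t}:=P_{\eps t}\gamma^k_{t/h}\qquad(0\le t\le h,\ 1\le k\le n).
\]
The pieces fit together, because $P_{\eps h+\tau}\rho_0=\gamma_0^1$ and $P_{\eps h}\gamma_1^k=P_\tau\alpha_{k+1}=\gamma_0^{k+1}$ for $k<n$. By \eqref{spread} and \eqref{upper},
\[
\E(\sigma)\le\frac{\tau d}{2h}+\sum_{k=1}^n\frac{\W_2^2(\gamma_0^k,\gamma_1^k)}{2h}.
\]
Moreover $F_1(\sigma_t)\le F_1(\rho_0)$ and $F_1(\sigma_{kh+t})\le F_1(\gamma^k_{t/h})$ for $t\le h$. The endpoint $\sigma_S$ is $P_{\tau+\eps h}\beta_N$ if $n=N$ and $P_\tau\beta_N$ if $n=N-1$. In both cases $G_1(\sigma_S)\le G_1(\mu_N^N)$. Set
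\[
\eta^2:=\tau d+\W_2^2(\beta_N,\nu_N)+\omega^2.
\]
Combining these bounds with Lemma \ref{lem-geo}, \eqref{split} and \eqref{trap}, we get
\begin{multline}\label{local}
\E(\sigma)+\int_0^SF_1(\sigma_t)\dd t+G_1(\sigma_S)+\frac{\eta^2}{2h}\\
\le\E^N(\mu^N)+h\sum_{k=1}^{N-1}F_1(\mu_k^N)+G_1(\mu_N^N)+O(h).
\end{multline}
In particular $\eta^2=O(h)$ and $\E(\sigma)=O(1)$. We define $\mu_t:=\sigma_{St/T}$ for $t\in[0,T]$. By Lemma \ref{lem-curves}(ii), \eqref{local} remains true with $(\mu,T)$ in place of $(\sigma,S)$.

It remains to treat the nonlocal terms. Let $t\in((j-1)h,jh]$. Then $St/T=kh+r$ with $k\in\{j-1,j\}$, $k\le n$ and $r\in[0,h]$. If $k\ge1$, the measures $\alpha_k$, $P_{\eps r}\alpha_k$, $\nu_k$ and $\mu_j^N$ all belong to $B_j(\rho)$. Hence
\[
\W_2(\mu_t,P_{\eps r}\alpha_k)\le\W_2(\gamma^k_{r/h},\alpha_k)\le\W_2(\alpha_k,\nu_k)+\sqrt{\tau d}\le\delta_j+\eta.
\]
If $k=0$, then $\mu_t$ is within $\sqrt{\tau d}$ of $P_{\eps r}\rho_0\in B_1(\rho)$. In all cases $\W_2(\mu_t,\mu_j^N)\le2\delta_j+\eta$, which gives the bound on $D$. At the final time, since $\nu_N=P_{\eps h}\mu_N^N$,
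\[
\W_2(\mu_T,\mu_N^N)\le\sqrt{\tau d}+\W_2(\beta_N,\nu_N)+2\omega\le4\eta.
\]
By Lemma \ref{lem-curves}(iii) and Young's inequality, we conclude that
\[
\J(\mu)\le J+O(h)+hF_2(\mu_N^N)-\frac{\eta^2}{2h}+C\sqrt{1+J}\Big(h\sum_j\delta_j+\eta\Big)\le J+O(h).\qedhere
\]
\end{proof}

\subsection{Values and minimizers}

\begin{coro}\label{values}
Assume \eqref{H1} and \eqref{H2}, as is the case if $M<\infty$. Then $|V_N-V|\le C/N$, uniformly in $\eps\in(0,1]$. If moreover $\eps=1$, $F_2$ and $G_2$ are convex, and $\mu$, $\mu^N$ minimize $\J$, $\J^N$ up to an error $1/N$, then
\begin{equation}\label{minimizers}
\max_k\dBL(\mu_k^N,\mu_{kh})\le CN^{-1/2}.
\end{equation}
\end{coro}

\begin{proof}
The first claim follows from Theorem \ref{main}, since $V,V_N\le C$. For the second, let $\hat\mu^N$ be associated with $\mu$ by Theorem \ref{main}(i), so that $\J^N(\hat\mu^N)\le V_N+C/N$. Let $\gamma$, $\hat\gamma$ be the optimal plans in \eqref{entropic} for $\mu^N$, $\hat\mu^N$, and $\bar\gamma$ their average. The total cost of $\bar\gamma$ is at least $V_N$, and $\CC^N$ is convex. Hence
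\[
H(\gamma|\bar\gamma)+H(\hat\gamma|\bar\gamma)=H(\gamma|R^N)+H(\hat\gamma|R^N)-2H(\bar\gamma|R^N)\le C/N.
\]
Pinsker's inequality gives $\|\gamma-\hat\gamma\|_1\le CN^{-1/2}$, and we know that $D(\hat\mu^N,\mu)\le CN^{-1/2}$.
\end{proof}

The order $1/N$ for the values is attained by every nondegenerate local running cost.

\begin{prop}\label{sharp}
If $F_2=0$, $L_G=0$, $G_2=0$ and $L_F>0$ on $(0,\infty)$, then $V-V_N\ge c/N$.
\end{prop}

\begin{proof}
Let $\J(\mu)\le V+1$. The construction \eqref{shift}--\eqref{sample} with $\sigma=\mu|_{[0,T-h]}$ gives $V_N\le\J(\mu)-\int_{T-h}^TF_1(\mu_t)\dd t$. By Lemma \ref{lem-curves}(i), a fixed ball $B$ carries at least half of the mass of each $\mu_t$. Jensen's inequality gives $F_1(\mu_t)\ge|B|\,L_F(1/(2|B|))>0$. It remains to let $\J(\mu)\to V$.
\end{proof}

\section{General convex costs}\label{sec-general}

We now remove \eqref{H1} and \eqref{H2}, by showing that a large enough hard congestion constraint can be added without changing $V_N$. In this section we assume that
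\begin{equation}\label{hypB}
\begin{gathered}
\eps=1,\qquad M=\infty,\qquad m:=\|\rho_0\|_\infty<\infty,\\
F_2\text{ and }G_2\text{ are $\Lambda$-Lipschitz for }\dBL.
\end{gathered}
\end{equation}
This allows potential and interaction energies with bounded Lipschitz kernels. We write $(w_k,L_k):=(h,L_F)$ for $1\le k<N$ and $(w_N,L_N):=(1,L_G)$.

\begin{lem}\label{lem-bound}
Under \eqref{hypB}, there is $M_0\ge m$, independent of $N$, such that $\J^N$ has a minimizer with $\mu_k^N\le M_0$ for all $k$.
\end{lem}

\begin{proof}
Fix $B>2m$. Let $L_k^B$ equal $L_k$ on $[0,B]$, $0$ on $\R_-$, and be affine with slope $L_k'(B+)$ on $[B,\infty)$. It is convex and Lipschitz, and $L_k^B\le L_k$ on $\R_+$. Consider the discrete problem with the integrands $L_k^B$, written in terms of plans by \eqref{entropic}. It has a minimizer $\gamma$, since the sublevel sets of $H(\cdot|R^N)$ are weakly compact in $L^1$ and all the terms are weakly lower semicontinuous. Let $\mu_k$ be its marginals.

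The plan $\gamma$ remains optimal if the nonlocal cost at step $k$ is replaced by $\Lambda\|\cdot-\mu_k\|_1$. All the marginal costs are then convex and continuous on $L^1(\R^d)$. By the sum rule for subdifferentials, $\gamma$ minimizes $H(\gamma'|R^N)+\sum_kw_k\int\pi_k\dd\gamma'_k$ under the constraint $\gamma_0'=\rho_0$, for some bounded functions $\pi_k$. After adding a constant to each of them, they satisfy a.e.
\[
\pi_k\in\partial L_k^B(\mu_k)+[0,2\Lambda].
\]
In particular $\pi_k\ge0$, and
\begin{equation}\label{small}
\pi_k\le b:=1+2\Lambda+L_F'(2m+)+L_G'(2m+)\quad\text{on }\{\mu_k\le2m\}.
\end{equation}
Set $a_k:=e^{-w_k\pi_k}\le1$. The Gibbs variational principle gives
\begin{equation}\label{gibbs}
\gamma=e^{u(x_0)}\prod_{k=1}^Na_k(x_k)\,R^N,\qquad\mu_k=f_kg_k,
\end{equation}
where
\begin{gather*}
g_{N+1}=1,\qquad g_k=a_kP_hg_{k+1},\qquad e^{-u}=P_hg_1,\\
f_1=P_h(\rho_0e^u),\qquad f_{k+1}=P_h(a_kf_k).
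\end{gather*}
Thus $g_k\le1$, $u\ge0$, $\Gamma:=\sup e^u$ is finite, and $f_k\le P_{kh}(\rho_0e^u)$. Consequently
\begin{equation}\label{fbound}
\|f_k\|_\infty\le\min\Big(m\Gamma,\ (2\pi kh)^{-d/2}\int e^u\rho_0\Big).
\end{equation}
We claim that $\Gamma\le C$, independently of $N$ and $B$.

We first bound $u$ in the mean. Since $P_{kh}\rho_0\le m$, \eqref{small} implies $\pi_kP_{kh}\rho_0\le\frac12\pi_k\mu_k+bP_{kh}\rho_0$. Using $H(\gamma|R^N)\ge0$ and then Jensen's inequality,
\[
\sum_kw_k\int\pi_k\mu_k\le\int u\rho_0\le\sum_kw_k\int\pi_kP_{kh}\rho_0\le\frac12\sum_kw_k\int\pi_k\mu_k+b(T+1).
\]
Hence $\int u\rho_0\le2b(T+1)$.

Next, let $c_k:=\operatorname{ess\,inf}g_k$. Where $\mu_k>2m$ we have $g_k\ge2m/\|f_k\|_\infty$. Elsewhere, \eqref{small} gives $g_k\ge e^{-bw_k}c_{k+1}$. By induction,
\[
\frac1\Gamma\ge c_1\ge\min\Big(e^{-b(T+1)},\ \min_k\frac{2m\,e^{-bkh}}{\|f_k\|_\infty}\Big).
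\]
If $\Gamma>e^{b(T+1)}$, there is thus $k$ with $2m\Gamma\le e^{bkh}\|f_k\|_\infty$. The first bound in \eqref{fbound} forces $kh\ge(\log2)/b$, and the second then gives $\Gamma\le C\int e^u\rho_0$. By convexity of the exponential, $e^u\le1+u\Gamma/\log\Gamma$. Therefore $\Gamma\le C(1+\Gamma/\log\Gamma)$, which proves the claim.

We have obtained $M_0\ge m$, independent of $N$ and $B$, which bounds $\rho_0e^u$ and all the $f_k$ and $\mu_k$. Choose $B>2M_0$. The truncation then leaves the cost of $\gamma$ unchanged and does not increase that of any other plan. So $\gamma$ solves the original problem.
\end{proof}

\begin{thm}\label{general}
Assume \eqref{hypB}. For arbitrary convex $L_F,L_G:\R_+\to\R_+$ vanishing at $0$, we have $|V_N-V|\le C/N$. If $F_2$ and $G_2$ are convex, \eqref{minimizers} holds as well.
\end{thm}

\begin{proof}
Theorem \ref{main}(i) gives $V_N\le V+C/N$. Let $V'$ and $V'_N$ be the values with the threshold $M=M_0$. By Remark \ref{rem-H}, Corollary \ref{values} and Lemma \ref{lem-bound},
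\[
V\le V'\le V_N'+C/N=V_N+C/N.
\]
The proof of \eqref{minimizers} only used this inequality and Theorem \ref{main}(i).
\end{proof}

\begin{rem}
Our results do not cover an unbounded $\rho_0$ combined with local costs which violate \eqref{H1} or \eqref{H2}, nor nonlocal terms which are merely continuous. In these cases we obtain no two-sided rate.
\end{rem}

\section{Second-order estimates for smooth costs}\label{sec-second}

In this section we assume \eqref{hypB} together with
\begin{equation}\label{hypC}
F_2=G_2=0,\quad L_F\in C^3([0,\infty)),\quad L_G\in C^2([0,\infty)),\quad I(\rho_0)<\infty.
\end{equation}
For path measures with $Q_0=\rho_0$, let
\[
\II(Q):=H(Q|R)+\CC((Q_t)_t),\qquad\II^N(Q):=H(Q|R)+\CC^N((Q_{kh})_k).
\]
By \eqref{entropic}, their infima are $V$ and $V_N$. We keep the notation of the proof of Lemma \ref{lem-bound}, where now $\Lambda=0$ and $\pi_k=L_k'(\mu_k)$. Let $Q^N$ have, with respect to $R$, the density that $\gamma$ has in \eqref{gibbs}. In other words, $Q^N$ is the optimal plan interpolated by Brownian bridges. Then $\II^N(Q^N)=V_N$, and the tangent inequality for $L_k$ at $\mu_k$ gives
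\begin{equation}\label{pyth}
\II^N(Q)\ge\II^N(Q^N)+H(Q|Q^N)\quad\text{whenever }Q_0=\rho_0.
\end{equation}
For $t\in[(k-1)h,kh]$ we have $Q_t^N=\phi_t\psi_t$, where, with $a_0f_0:=\rho_0e^u$,
\[
\phi_t:=P_{t-(k-1)h}(a_{k-1}f_{k-1})\le M_0,\qquad\psi_t:=P_{kh-t}\,g_k\in[c,1].
\]
The lower bound on $\psi_t$ comes from $\pi_k\le L_k'(M_0)$.

\begin{lem}\label{lem-convex}
There is $\kappa>0$, independent of $N$, such that the two functions $e_\pm^N(t):=\kappa\Ent(Q_t^N)\pm F(Q_t^N)$ are convex and nonincreasing on $[0,T]$. Moreover $e^N_\pm(0)-e_\pm^N(h)\le Ch$.
\end{lem}

\begin{proof}
Write $e=e_\pm^N$, $\rho=\phi\psi$, $z=\log\rho$, $\theta=\frac12\log(\psi/\phi)$ and $p(r)=\kappa r\pm p_F(r)$, with $p_F$ as in Remark \ref{rem-H}. Let
\[
A:=\max_{0\le r\le M_0}\big(p_F'(r)+r|p_F''(r)|\big),\qquad\kappa:=(d+3)A+1.
\]
Then $p'\ge0$ on $[0,M_0]$. The function $e$ is continuous, by \eqref{fisher} and the continuity of $t\mapsto\rho_t$ in $L^1$.

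\smallskip

\emph{Between grid times.} The spatial derivatives of $\psi_t$ are bounded. The ratios $D^j\phi_t/\phi_t$ are conditional expectations of polynomials of a Gaussian increment, so they belong to $L^q(\rho_t)$ for all $q<\infty$. Also $z\in L^2(\rho_t)$, since $\rho_t$ is bounded and has a second moment. These bounds are locally uniform in $t$, and they justify the differentiations and integrations by parts below.

The heat equations for $\phi$ and $\psi$ read
\[
\partial_t\rho+\dive(\rho\nabla\theta)=0,\qquad\partial_t\theta+\tfrac12|\nabla\theta|^2=-\tfrac14\big(\Delta z+\tfrac12|\nabla z|^2\big).
\]
Hence
\begin{equation}\label{first}
e'=\int\nabla p(\rho)\cdot\nabla\theta=\frac12\int p'(\rho)\Big(\phi\frac{|\nabla\psi|^2}{\psi}-4\psi|\nabla\sqrt\phi|^2\Big).
\end{equation}
We differentiate $e'=-\int p(\rho)\Delta\theta$, using Bochner's identity and $\rho\nabla(\Delta z+\frac12|\nabla z|^2)=\dive(\rho D^2z)$. With $p,p',p''$ evaluated at $\rho$, this gives
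\[
e''=\int\Big(p|D^2\theta|^2+(\rho p'-p)(\Delta\theta)^2\Big)+\frac14\int\rho\Big(p'|D^2z|^2+\rho p''D^2z(\nabla z,\nabla z)\Big).
\]
To control the last term, integrate by parts:
\[
\int\rho|\nabla z|^4=-\int\rho\big(\Delta z|\nabla z|^2+2D^2z(\nabla z,\nabla z)\big)\le(d+2)\int\rho|D^2z||\nabla z|^2.
\]
With the Cauchy--Schwarz inequality, this yields $\int\rho|D^2z||\nabla z|^2\le(d+2)\int\rho|D^2z|^2$. Since $0\le p_F(r)\le Ar$ and $|rp_F'(r)-p_F(r)|\le Ar$, we obtain
\[
e''\ge\big(\kappa-(d+1)A\big)\int\rho|D^2\theta|^2+\frac{\kappa-(d+3)A}4\int\rho|D^2z|^2\ge0.
\]

\emph{At grid times.} We have $\mu_k\exp(w_kL_k'(\mu_k))=f_kP_hg_{k+1}$. The right-hand side is smooth with bounded gradient, and $r\mapsto r\exp(w_kL_k'(r))$ is $C^1$ with derivative at least $1$. So $\mu_k$, $a_k$ and $g_k$ are $C^1$ with bounded gradients, and $\sqrt{a_kf_k}\in H^1$.

Let $t\to kh$ from either side, with $k\ge1$. Then $\rho_t$, $\psi_t$ and $\nabla\psi_t$ converge pointwise and boundedly. Moreover $\sqrt{\phi_t}$ converges in $H^1$, because the Fisher information, once finite, is continuous along the heat flow. We can therefore pass to the limit in \eqref{first}. For $k<N$, $\theta$ jumps by $-\log a_k=hL_F'(\mu_k)$ at time $kh$, so
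\[
e'(kh+)-e'(kh-)=h\int p'(\mu_k)L_F''(\mu_k)|\nabla\mu_k|^2\ge0.
\]
At the final time $\theta=-L_G'(\mu_N)-\frac12\log\mu_N$, so $e'(T-)\le0$. Thus $e$ is convex and nonincreasing.

\smallskip

\emph{The first step.} For $k<N$, write $g_k=P_hg_{k+1}-r_k$ with $0\le r_k\le Ch$. Then
\[
g_1+r_1=P_{T-h}g_N-\sum_{k=2}^{N-1}P_{(k-1)h}r_k.
\]
Since $\|\nabla P_sv\|_\infty\le s^{-1/2}\|v\|_\infty$, this function is $C$-Lipschitz. So the variance of $g_1$ under any Gaussian of covariance $h\,\mathrm{Id}$ is at most $Ch$.

Given $x_0$, the law of $x_1$ under $\gamma$ has density $g_1/P_hg_1(x_0)$ with respect to such a Gaussian, and $g_1\ge c$. Bounding the relative entropy by the $\chi^2$ divergence, we get $\FP_h(\rho_0,\mu_1)\le Ch$. By \eqref{lower} and \eqref{heatdist}, $\W_2(\rho_0,\mu_1)\le Ch$. By \eqref{hwi}, $\Ent(\rho_0)-\Ent(\mu_1)\le Ch$. The two nonnegative numbers $e_\pm^N(0)-e_\pm^N(h)$ add up to $2\kappa$ times this difference, which ends the proof.
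\end{proof}

\begin{thm}\label{second}
Assume \eqref{hypB} and \eqref{hypC}. Then $\II$ has a unique minimizer $Q$, and
\begin{gather}
H(Q|Q^N)+H(Q^N|Q)\le\frac C{N^2},\label{KL}\\
\Big|V_N+\frac T{2N}\big(F(\rho_0)+F(Q_T)\big)-V\Big|\le\frac C{N^2}.\label{expansion}
\end{gather}
In particular, $\sup_{t\in[0,T]}\|Q_t^N-Q_t\|_1\le C/N$.
\end{thm}

\begin{proof}
Let $e$ be continuous, convex and nonincreasing on $[0,T]$, and let $l=T/n$. Set $d_k:=e(kl)-e((k+1)l)$ for $k<n$, and $d_n:=0$. On $[kl,(k+1)l]$, the graph of $e$ lies below its chord and above the line of slope $-d_{k+1}/l$ through its right endpoint. The error of the trapezoidal rule with step $l$ is therefore between $0$ and
\[
\sum_k\frac l2(d_k-d_{k+1})=\frac l2\big(e(0)-e(l)\big).
\]
Let $n,n'\ge N$. By Lemma \ref{lem-convex} and convexity, $e_\pm^{n'}(0)-e_\pm^{n'}(h)\le Ch$. Applying the previous bound to $e_+^{n'}$ and $e_-^{n'}$ and subtracting, we get
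\begin{equation}\label{quad}
\Big|\II^n(Q^{n'})+\frac T{2n}\big(F(\rho_0)+F(Q_T^{n'})\big)-\II(Q^{n'})\Big|\le Ch^2.
\end{equation}
We now add the inequalities \eqref{pyth} for $N$ and for $n$, and use \eqref{quad} four times. Since $F$ is Lipschitz for $\|\cdot\|_1$ on $\{\rho\le M_0\}$,
\begin{align*}
H(Q^n|Q^N)+H(Q^N|Q^n)&\le\II^N(Q^n)-\II^N(Q^N)+\II^n(Q^N)-\II^n(Q^n)\\
&\le\frac h2\big|F(Q_T^N)-F(Q_T^n)\big|+Ch^2\\
&\le Ch\|Q^N-Q^n\|_1+Ch^2.
\end{align*}
By Pinsker's inequality, the left-hand side is at least $\|Q^N-Q^n\|_1^2$. It is therefore at most $Ch^2$. Thus $(Q^n)$ converges in total variation to some $Q$, with $Q_t\le M_0$ and $\|Q^N-Q\|_1\le Ch$. Lower semicontinuity of $H$ gives \eqref{KL}.

By \eqref{quad} and Theorem \ref{general}, $\II(Q)\le\liminf_n\II(Q^n)=\lim_nV_n=V$. So $Q$ is a minimizer, and it is unique by strict convexity.

Finally, \eqref{quad} with $n=n'=N$, together with $\II(Q^N)\ge V$ and $|F(Q_T^N)-F(Q_T)|\le Ch$, gives the lower bound on $V_N$ in \eqref{expansion}. For the upper bound, use $V_N\le\II^N(Q^{n'})$ and \eqref{quad} with $n=N$, and let $n'\to\infty$.
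\end{proof}

\begin{rem}
One may replace $Q_T$ by $\mu_N^N$ in \eqref{expansion}. Adding $\frac h2(F(\rho_0)+F(\mu^N_N))$ to the optimal value of the scheme of \cite{BCDN} thus gives a second-order approximation of $V$, with no change to the Sinkhorn iterations.
\end{rem}

\end{document}
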